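# A Time–Memory Tradeoff for Learning Hamiltonians with Quantum Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romanov *et al.* showed that the Hamiltonian disjoint from the dissipator (HDD) of an unknown $M$-sparse, $n$-qubit Lindbladian can be learned to accuracy $\varepsilon$ in total evolution time $\widetilde O(M^2/\varepsilon)$, using $n+O(\log M)$ ancillas. We show that quantum memory limits how far the dependence on $M$ can be improved. For $n\ge\log_2M$ and $\varepsilon\le M^{-12}$, every adaptive protocol holding $q\le M$ qubits, probe included, needs time $\Omega\big(M/(\varepsilon\sqrt{q\log M})\big)$. This holds with arbitrarily fast control, unlimited classical memory, and an exactly known Pauli dissipator. On the hard family, the tradeoff is tight up to polylogarithmic factors once three ancillas are available. We also give a Clifford algorithm for all $M$-sparse Lindbladians that uses $n$ ancillas and time $\widetilde O(M/\varepsilon)$. Within the original ancilla budget, the worst-case exponent of $M$ can therefore be lowered from two to one, and no further.

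## I. Introduction

Learning a Hamiltonian from its dynamics is a basic step in calibration, sensing, and quantum simulation. Its main cost is the total evolution time $T$. Without noise, $s$ unknown Pauli terms can be learned to accuracy $\varepsilon$ in time $\widetilde O(s/\varepsilon)$ [2–4], which attains the Heisenberg limit in $\varepsilon$. Markovian noise generally destroys this scaling. Quantum error correction (QEC) restores it when the noise is known and does not overlap the signal [5–7].

Romanov *et al.* [1] removed the need to know either the signal or the noise in advance. For a Lindbladian with $M$ Pauli coefficients, they learn every Hamiltonian term outside the footprint of the dissipator in time $\widetilde O(M^2/\varepsilon)$. They also prove that no larger set of terms admits a uniform Heisenberg-limited guarantee. The dependence on $M$ was left open. Each target term can be protected perfectly on its own, so one might hope that correcting the noise costs no time at all. The lower bounds we know of come from closed systems and do not exceed $\sqrt M/\varepsilon$ [8,9]. Can correctable noise make learning slower than that?

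In this work, we show that it can, by an amount set by the size of the learner's quantum memory. We construct a Pauli dissipator under which a learner with $q\le M$ qubits needs time $M/(\varepsilon\sqrt q)$ at high precision, up to logarithms. We attain this tradeoff on the same family. We also reduce the time for general HDD learning to $\widetilde O(M/\varepsilon)$ with the resources of Ref. [1].

The lower bound does not assume that the learner uses a code. We show that the noise forces any protocol into an approximate code, and that such a code is nearly blind to terms the learner has not yet located. Appendix A discusses related work and the origins of the techniques.

## II. Overview of Results

We use the model of Ref. [1]. The unknown $n$-qubit generator is

$$
\mathcal L(\rho)=-i\sum_{P\in\mathcal S_H}h_P[P,\rho]+\sum_{P,Q\in\mathcal S_D}a_{PQ}\Big(P\rho Q-\tfrac12\{QP,\rho\}\Big),
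$$

with coefficients of magnitude at most one and a known bound $M\ge|\mathcal S_H|+|\mathcal S_D|^2$. The footprint $\mathcal F$ consists of $\mathcal S_D$ and the products of two distinct elements of $\mathcal S_D$, up to phase.

*HDD learning* asks for estimates that, with probability at least $2/3$, satisfy $|\widehat h_P-h_P|\le\varepsilon$ for all nonidentity $P\notin\mathcal F$. Unreported estimates are zero. The requirement covers absent terms too; the algorithm of Ref. [1] meets it by rejecting false candidates.

A *$q$-qubit protocol* is a finite adaptive decision tree acting on $q$ qubits, $n$ of which form the probe. The other qubits are noiseless. Between queries to $e^{t\mathcal L}$, the protocol applies arbitrary quantum instruments and stores their outcomes. Query durations may depend on earlier outcomes and sum to at most $T$ on every branch. Classical memory and randomness are free, as is workspace released before the next query. Tildes hide polylogarithmic factors in $n$, $M$, and $1/\varepsilon$.

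**Time–memory tradeoff.** Our main result is the following lower bound.

> **Result 1 (Lower bound for HDD learning).** Let $M\ge1088$, $n\ge\log_2M$, and $\varepsilon\le M^{-12}$. Every $q$-qubit protocol for HDD learning has
> $$T=\Omega\!\left(\frac{M}{\varepsilon\sqrt{\min\{q,M\}\log M}}\right).$$
> This holds even when the dissipator is diagonal in the Pauli basis and known exactly.

In particular, reaching time $M^{1-\alpha}/\varepsilon$ in this regime requires $\Omega(M^{2\alpha}/\log M)$ qubits.

**Tightness of the tradeoff.** Result 1 comes from a family $\mathcal C_{d,s}$, defined in Sec. III, with $4d-3$ known jump operators and at most $s\le d^2/32$ unknown Hamiltonian terms.

> **Result 2 (Optimal time on the hard family).** For $q\ge n+3$ and $\varepsilon\le d^{-24}/3$, the optimal time for HDD learning on $\mathcal C_{d,s}$ with $q$ qubits is
> $$\widetilde\Theta\!\left(\frac d\varepsilon\sqrt{\frac{s}{\min\{q,s\}}}\right).$$

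Memory therefore helps until there is about one qubit per unknown term. Even with unlimited memory, a single unknown term costs time $\Omega(|\mathcal S_D|/\varepsilon)$.

**Linear-time learning.** The next result holds for every $n$ and every $\varepsilon\in(0,1)$, with both structures unknown.

> **Result 3 (HDD learning in linear time).** HDD learning of arbitrary $M$-sparse Lindbladians is possible in time $\widetilde O(M/\varepsilon)$, using $n$ ancillas, Clifford gates, and Pauli measurements.

Take $n=\lceil\log_2M\rceil$ and $\varepsilon=M^{-12}$ in Result 1. No algorithm with $\operatorname{poly}(n,\log M)$ ancillas can then guarantee time $\operatorname{poly}(n)\,\widetilde O(M^c/\varepsilon)$ with $c<1$. In this sense Result 3 is optimal, even against non-Clifford protocols.

## III. The Hard Family

Let $d=2^k$ with $k\ge3$. The probe consists of two $k$-qubit blocks $B_1,B_2$ and a flag qubit $f$, so $n=2k+1$. For $a\in\{0,1\}^k$, let $X_i^a$ and $Z_i^a$ be the corresponding Pauli strings on $B_i$. Put $F_1=I$ and $F_2=X_f$, and define

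$$
\mathcal D(\rho)=\frac12\sum_{i=1}^2\sum_{a\in\{0,1\}^k}\big(X_i^aF_i\,\rho\,F_iX_i^a+Z_i^aF_i\,\rho\,F_iZ_i^a-2\rho\big).\tag{1}
$$

This dissipator has $4d-3$ Pauli jump operators, each with rate at most one. For $1\le s\le d^2/32$, the family $\mathcal C_{d,s}$ consists of the generators

$$
-i[G\otimes Z_f,\,\cdot\,]+\mathcal D,\qquad G=\sum_{P,Q}g_{PQ}\,P\otimes Q,
$$

where $P,Q$ range over the $k$-qubit Paulis and at most $s$ of the coefficients $g_{PQ}\in[-1,1]$ are nonzero. Every element of the footprint acts on the flag as $I$ or $X$, so all Hamiltonian terms are HDD terms.

## IV. Why Correctable Noise Costs Memory

Although each block has only about $2d$ jump operators, their products give all $d^2$ Paulis on that block. The noise can therefore be read as a stream of random Pauli measurements on one block at a time. These measurements remove entropy much faster than a weak Hamiltonian can supply it. At most times, the learner's state must then lie close to a code that corrects the erasure of either block.

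A Singleton-type bound shows that a random two-block Pauli leaves a state inside such a code with probability $O(1/d^2)$. Each unlocated term thus acts with effective strength about $\varepsilon/d$.

Memory enters because information about a term grows at a rate proportional to the square root of the information already held coherently, up to a logarithm. With $q\le s$ qubits, that amount averages at most $q/s$ per term. The total rate is therefore about $(\varepsilon/d)\sqrt{sq}$, and acquiring $s$ bits takes time about $(d/\varepsilon)\sqrt{s/q}$. Appendix C proves these statements, and Appendix D gives the algorithms.

## V. Conclusion and Outlook

Noise that is known, and correctable for each target term, can still force a tradeoff between evolution time and quantum memory. Three questions remain.

**Large probes.** Result 1 counts the probe as memory. For protocols with $O(n)$ qubits, this leaves a gap of $\widetilde O(\sqrt n)$ between Results 1 and 3.

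**General dissipators.** We attain the $1/\sqrt q$ speedup only on $\mathcal C_{d,s}$, using non-Clifford codes. We have not shown that it is available for every sparse Lindbladian.

**Precision and locality.** We have not optimized the condition $\varepsilon\le M^{-12}$. Our operators have weight $O(\log M)$, and we do not know whether a similar tradeoff holds at constant weight.

## Appendix A: Related Work

**Hamiltonian learning.** He *et al.* [8] proved a lower bound of $\widetilde\Omega(2^n/\varepsilon)$ for unrestricted Hamiltonians at high precision, which is the square root of the number of terms. Shin and Tong [9] proved $\Omega_k(s^{1-1/(2k)}/\varepsilon)$ for $k$-local Hamiltonians in $\ell_2$ error, which implies less than $\sqrt s/\varepsilon$ for entrywise error. Neither bound depends on memory. Result 3 combines the QEC reshaping of Ref. [1] with the isolation of single terms by random Paulis, used without noise in Ref. [4].

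**Noisy metrology and search.** Górecki *et al.* [7] optimize codes for several known generators with unrestricted ancillas. Noise is known to remove the speedup of quantum search in models where it cannot be corrected [10,11]. Here the $1/\varepsilon$ scaling survives, and the cost comes from protecting many unknown terms at once.

**Memory-bounded learning.** Lower bounds with limited quantum memory are known for learning from copies of states or from classical samples [12–15]. Reference [15] also tracks the mutual information held jointly by a classical record and a quantum register. Our setting additionally allows coherent, continuously controlled queries.

**Techniques.** Lemma 1 is a quantitative form of the purification of quantum trajectories onto dark subspaces [16], whose connection to error correction is discussed in Ref. [17]. Lemma 2 is a robust one-shot analogue of the entanglement-assisted Singleton bound [18], related to operator weak monotonicity [19]. Lemma 3 uses the pinning idea of Ref. [20] and the Nussbaum–Szkoła distributions [21]. Entropy growth of ensembles under Hamiltonian evolution was studied by Bravyi [22]. The algorithm for Result 2 evaluates a CountSketch [23] by parallel phase kickback, as in Jordan's gradient algorithm [24].

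## Appendix B: Preliminaries

Entropies are in nats, and logarithms and inverses of states are taken on their supports. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Hilbert–Schmidt norms.

For $\ell\ge0$, let $L_\ell(p)=\max\{\ln p,-\ell\}$. Since $z^2e^{-z}\le1$ for $z\ge0$, every state $\sigma$ of rank at most $r$ satisfies

$$
\operatorname{tr}\big[\sigma\,(\ln\sigma-L_\ell(\sigma))^2\big]\le re^{-\ell}.\tag{B1}
$$

The algorithms use three known facts.

**Fact 1 (Frequency estimation [25]; App. E of Ref. [1]).** Suppose a qubit evolves under $\omega Z$ with $|\omega|\le\Omega$, and let $\epsilon\le\Omega$. A fixed list of $\operatorname{polylog}(\Omega/\epsilon)\log(1/\delta)$ independent experiments determines $\omega$ within $\epsilon$ with probability $1-\delta$. Each experiment prepares $|+\rangle$, evolves for time $O(1/\epsilon)$, and measures $X$ or $Y$. The guarantee persists if each outcome distribution is perturbed by at most $0.05$ in total variation.

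**Fact 2 (Reshaping [5]; App. C of Ref. [1]).** Let $\mathcal R$ be a channel that maps into a code and fixes code states. On code states, $(\mathcal R\circ e^{t\mathcal L/N})^N\to e^{t\,\mathcal R\circ\mathcal L}$ as $N\to\infty$. If the code projector satisfies $\Pi PQ\Pi=\delta_{PQ}\Pi$ for all $P,Q\in\mathcal S_D\cup\{I\}$, the standard recovery gives $\mathcal R\circ\mathcal L=-i[\Pi H\Pi,\,\cdot\,]$.

We always take $N$ large enough that the discretization errors total at most $10^{-3}$. This changes neither $T$ nor $q$.

**Fact 3 (Matrix Rademacher series [26]).** For Hermitian $d\times d$ matrices $E_j$ and independent uniform signs $\chi_j$,

$$
\Pr\Big[\big\|\textstyle\sum_j\chi_jE_j\big\|\ge t\Big]\le2d\exp\!\Big(-\frac{t^2}{2\|\sum_jE_j^2\|}\Big).
$$

## Appendix C: The Time–Memory Lower Bound

**Theorem 1.** Let $1\le s\le d^2/32$ and $\varepsilon\le d^{-24}/3$. Put $\mu=\min\{1,q/s\}$ and $\nu=\mu\ln(e/\mu)$. Every $q$-qubit protocol for HDD learning on $\mathcal C_{d,s}$ has

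$$
T\ge\frac{d}{1500\,\varepsilon\sqrt\nu}.
$$

Section C.1 sets up the random instance. Sections C.2 and C.3 use the noise, Sec. C.4 uses the memory bound, and Sec. C.5 combines them.

### 1. Random instance and monitored dynamics

Draw $u_1,\dots,u_s$ uniformly from the $d^4$ operators $P\otimes Q\otimes Z_f$, and draw uniform bits $x_1,\dots,x_s$, all independently. Set

$$
H=\lambda\sum_{j=1}^sx_ju_j,\qquad\lambda=3\varepsilon\le d^{-24}.
$$

Since $\lambda s\le1$, the generator lies in $\mathcal C_{d,s}$. Fix the protocol's random seed so that it succeeds with probability at least $2/3$ on this distribution.

For $a,b\in\{0,1\}^k$, let $R$ be the Hermitian Pauli proportional to $X_i^aZ_i^b$. Put $U=X_i^aF_i$ and $\Pi_\pm=(I\pm R)/2$. Because $Z_i^bF_i\propto UR$, Eq. (1) can be written as

$$
\mathcal D(\rho)=\frac1d\sum_{i,a,b}\Big(\sum_\pm U\Pi_\pm\,\rho\,\Pi_\pm U-\rho\Big).
$$

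Thus each of the $2d^2$ single-block Paulis is measured at Poisson rate $1/d$, and each measurement is followed by a unitary.

Index the experiment by its accumulated evolution time $t\in[0,T]$, padding branches that finish early. Let the record $y$ contain the times, labels, and outcomes of the noise events so far. Let it also contain the protocol's outcomes, refined to individual Kraus operators. We may assume that the protocol starts in a fixed pure state. Given $(u,x,y)$, the register is then in a pure state, whose projector we call $\psi$. Define

$$
\bar\sigma=\mathbb E[\psi\mid y],\qquad\sigma_m=\mathbb E[\psi\mid y,u,x_{\le m}]\quad(0\le m\le s).
$$

The times and labels of noise events are independent of $(u,x)$. Given them, the experiment is a finite sequence of instruments and unitary stretches. During a stretch, posterior probabilities are constant and $\dot\psi=-i[H,\psi]$. Each posterior state $\sigma$ is then analytic in $t$, so its rank is constant except at isolated times. Away from those times its entropy obeys $\dot S(\sigma)=-\operatorname{tr}(\dot\sigma\ln\sigma)$. A dot always denotes this derivative within a stretch.

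### 2. The noise enforces an approximate code

For a state $\sigma$ and a single-block Pauli $R$, define

$$
\eta_R(\sigma)=\big\|\sqrt\sigma\,\big(R-\operatorname{tr}(R\sigma)\big)\sqrt\sigma\big\|_1,\qquad\eta(\sigma)=\sum_R\eta_R(\sigma).
$$

The equality $\eta(\sigma)=0$ is the Knill–Laflamme condition for the support of $\sigma$ to correct the erasure of either block.

**Lemma 1.** For every protocol, $\displaystyle\int_0^T\mathbb E\,\eta(\bar\sigma)^2\,dt\le\lambda d^8T$.

*Proof.* Apply an instrument with Kraus operators $K_\alpha$ to a state $\sigma$. Outcome $\alpha$ has probability $p_\alpha$, and the resulting state has the same spectrum as $\widetilde\sigma_\alpha=\sqrt\sigma K_\alpha^\dagger K_\alpha\sqrt\sigma/p_\alpha$. These states average to $\sigma$. The expected entropy therefore drops by $\sum_\alpha p_\alpha D(\widetilde\sigma_\alpha\|\sigma)\ge0$.

For a measurement of $R$, we have $\sum_\pm p_\pm\|\widetilde\sigma_\pm-\sigma\|_1=\eta_R(\sigma)$. By Pinsker's and Jensen's inequalities, the drop is at least $\eta_R^2/2$. The noise thus lowers $\mathbb E S(\bar\sigma)$ at rate at least

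$$
\frac1{2d}\sum_R\mathbb E\,\eta_R(\bar\sigma)^2\ge\frac{\mathbb E\,\eta(\bar\sigma)^2}{4d^3}.
$$

During a stretch, Cauchy–Schwarz and $\|H\|\le\lambda s$ give

$$
\dot S(\bar\sigma)=i\,\mathbb E\big[\operatorname{tr}([H,\psi]\ln\bar\sigma)\mid y\big]\le2\lambda s\sqrt{\operatorname{tr}(\bar\sigma\ln^2\bar\sigma)}.
$$

The rank of $\bar\sigma$ is at most $r=(2d^4)^s$, the number of values of $(u,x)$. Equation (B1) with $\ell=\ln r$ bounds the square root by $1+\ln r\le2sd$.

The entropy starts at zero and stays nonnegative, so its total expected loss is at most its total expected gain. Hence $\int_0^T\mathbb E\,\eta(\bar\sigma)^2dt\le16\lambda s^2d^4T\le\lambda d^8T$. ∎

### 3. Approximate codes are insensitive to random terms

Let $A$ denote all qubits of the register outside $B_1B_2$.

**Lemma 2.** Let $\sigma$ be a state on $B_1B_2A$, and let $K>0$. Let $|\xi\rangle$ and $|\zeta\rangle$ be vectors on $B_1B_2A$ and a reference system $O$, such that

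$$
\operatorname{tr}_O|\xi\rangle\langle\xi|\preceq K\sigma,\qquad\operatorname{tr}_O|\zeta\rangle\langle\zeta|=\frac{I_{B_1B_2}}{d^2}\otimes\omega_A,\qquad\operatorname{tr}\omega_A\le1.
$$

Then

$$
|\langle\xi|\zeta\rangle|^2\le\frac{2\|\xi\|^2}{d^2}+2K\eta(\sigma).
$$

*Proof.* After an isometry on $O$, we may write $O=O_1O_2$ and $|\zeta\rangle=|\Phi\rangle_{B_1B_2O_1}|\omega\rangle_{AO_2}$. Here $\dim O_1=d^2$ and $|\Phi\rangle$ is maximally entangled. Let $\tau$ be the marginal of $|\xi\rangle$ on $B_1B_2O_1$. Then $|\langle\xi|\zeta\rangle|^2\le\langle\Phi|\tau|\Phi\rangle$.

We first bound the marginals of $\tau$. Viewed as a matrix, $\xi=\sqrt\sigma\,C$ with $\|C\|^2\le K$. For a single-block Pauli $R$, put $R'=R-\operatorname{tr}(R\sigma)$. The operator

$$
\operatorname{tr}_{B_1B_2A}\big(R'|\xi\rangle\langle\xi|\big)=\big(C^\dagger\sqrt\sigma R'\sqrt\sigma\,C\big)^{\mathsf T}
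$$

has trace norm at most $K\eta_R$, and so does its marginal $E_R$ on $O_1$. Expanding in Paulis on $B_i$ gives

$$
\tau_{B_iO_1}-\sigma_{B_i}\otimes\tau_{O_1}=\frac1d\sum_{R\text{ on }B_i}R\otimes E_R\preceq\frac{K\eta}{d}I.
$$

Consequently,

$$
\tau_{B_iO_1}\preceq c_i\otimes\beta,\qquad c_i=\sigma_{B_i}+I/d,\qquad\beta=\tau_{O_1}+K\eta I.\tag{C1}
$$

Note that $\operatorname{tr}c_i=2$. We may assume that $\beta$ is invertible, by increasing $\eta$ slightly and taking a limit.

Let $J=\beta^{-1/2}\tau\beta^{-1/2}$. Take a top eigenvector $|v\rangle$ scaled so that $\|v\|^2=\|J\|$; then $|v\rangle\langle v|\preceq J$. By Eq. (C1), the marginal of $c_1^{-1/2}|v\rangle$ on $B_1O_1$ is at most $I$. Its marginal on $B_2$ has the same nonzero eigenvalues, so it is also at most $I$. This fact and its counterpart with the blocks exchanged give

$$
\langle v|c_1^{-1}\otimes c_2|v\rangle\le2,\qquad\langle v|c_1\otimes c_2^{-1}|v\rangle\le2.
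$$

The two operators are positive and mutually inverse, so their sum is at least $2I$. Hence $\|J\|\le2$, that is, $\tau\preceq2I\otimes\beta$. It follows that

$$
\langle\Phi|\tau|\Phi\rangle\le\frac{2\operatorname{tr}\beta}{d^2}=\frac{2\|\xi\|^2}{d^2}+2K\eta.\qquad∎
$$

### 4. A small register knows little about a typical term

The effect of revealing the bit $x_m$ is measured by

$$
W_m=(\ln\sigma_m-\ln\sigma_{m-1})\sqrt{\sigma_m}\qquad(1\le m\le s).
$$

**Lemma 3.** At every time, $\displaystyle\frac1s\sum_{m=1}^s\mathbb E\|W_m\|_2^2\le6\nu$.

*Proof.* The state $\sigma_{m-1}$ is the conditional average of the at most two possible values of $\sigma_m$. Therefore $\mathbb E D(\sigma_m\|\sigma_{m-1})=\mathbb ES(\sigma_{m-1})-\mathbb ES(\sigma_m)$. Since $\sigma_0$ has rank at most $2^{\min\{q,s\}}$, telescoping gives

$$
\frac1s\sum_{m=1}^s\mathbb E D(\sigma_m\|\sigma_{m-1})\le\mu.
$$

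Choose $m$ uniformly and run the experiment. Then choose eigenpairs $(\alpha,|e\rangle)$ of $\sigma_m$ and $(\alpha',|e'\rangle)$ of $\sigma_{m-1}$ with probability $\alpha|\langle e|e'\rangle|^2$, and put $\Delta=\ln(\alpha/\alpha')$. The quantity to be bounded is $\mathbb E\Delta^2$, and

$$
\mathbb E\Delta\le\mu,\qquad\mathbb Ee^{-\Delta}\le1,\qquad\mathbb Ee^{\Delta}=\mathbb E\operatorname{tr}(\sigma_m^2\sigma_{m-1}^{-1})\le2.
$$

For the last bound, a value of $\sigma_m$ with conditional probability $p$ satisfies $p\sigma_m\preceq\sigma_{m-1}$. Its trace is then at most $1/p$, and there are at most two values.

For every real $z$ we have $z-1+e^{-z}\ge z^2/(2+\max\{z,0\})$. Also, $z^2e^{-z}$ decreases for $z\ge2$. Splitting at any $z_0\ge2$ therefore gives

$$
\mathbb E\Delta^2\le(2+z_0)\,\mathbb E\big(\Delta-1+e^{-\Delta}\big)+z_0^2e^{-z_0}\,\mathbb Ee^\Delta\le2z_0\mu+2z_0^2e^{-z_0}.
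$$

Take $z_0=2\ln(e/\mu)$, so that $z_0\mu=2\nu\le2$. The right side becomes $4\nu+8\nu^2/e^2\le6\nu$. ∎

### 5. Proof of Theorem 1

For $0\le m<s$, let $\mathcal I_m(t)$ be the mutual information between $x$ and the record together with the register, conditioned on $(u,x_{\le m})$. Since $\psi$ is pure,

$$
\mathcal I_m=I(x;y\mid u,x_{\le m})+\mathbb ES(\sigma_m).
$$

Put $\mathcal I=\frac1s\sum_{m=0}^{s-1}\mathcal I_m$.

*Information needed.* The $u_j$ are distinct except with probability at most $s^2/(2d^4)<10^{-3}$. If they are distinct and the protocol succeeds, then $x_j=1$ exactly when $\widehat h_{u_j}>3\varepsilon/2$. Each bit can thus be guessed from $(u,y)$ with probability at least $0.65$. By Fano's inequality, the final record carries at least $0.045$ nats about each unrevealed bit. The bits are independent, so $\mathcal I_m(T)\ge0.045(s-m)$ and

$$
\mathcal I(T)\ge0.0225\,s.\tag{C2}
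$$

*Reduction to absent terms.* Initially $\mathcal I_m=0$. By data processing, neither the protocol's instruments nor the noise events increase it. Hence $\mathcal I_m(T)\le\int_0^T\mathbb E\dot S(\sigma_m)\,dt$. For $1\le m\le s$,

$$
\mathbb E\dot S(\sigma_{m-1})=i\lambda\sum_{j=1}^s\mathbb E\big[x_j\operatorname{tr}([u_j,\psi]\ln\sigma_{m-1})\big].
$$

Every state $\sigma$ satisfies $\operatorname{tr}([u_j,\sigma]\ln\sigma)=0$. Conditioning on $(y,u,x_{<m})$ therefore shows that the terms with $j<m$ vanish, and that $x_j$ may be replaced by $x_j-1$ in the others.

The terms with $j\ge m$ are all equal, because permuting the pairs $(u_j,x_j)$ with $j\ge m$ preserves both the prior and $H$. In the term $j=m$, condition on $x_m$ as well. This replaces $\psi$ by $\sigma_m$, and

$$
\operatorname{tr}([u_m,\sigma_m]\ln\sigma_{m-1})=-2i\operatorname{Im}\operatorname{tr}\big(W_m^\dagger u_m\sqrt{\sigma_m}\big).
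$$

We obtain

$$
\mathbb E\dot S(\sigma_{m-1})\le2\lambda s|\Gamma_m|,\qquad\Gamma_m=\mathbb E\big[(1-x_m)\operatorname{tr}(W_m^\dagger u_m\sqrt{\sigma_m})\big].\tag{C3}
$$

Only the event $x_m=0$ contributes to $\Gamma_m$. On this event $u_m$ does not appear in $H$, so it is uniform and independent of $(y,\psi)$, however the protocol adapts.

*Applying the code bound.* Set $\ell=d^2$ and define

$$
W_m'=\big(L_\ell(\sigma_m)-L_\ell(\sigma_{m-1})\big)\sqrt{\sigma_m}.
$$

Both states have rank at most $2^s$, and $2^se^{-\ell}\le d^{-4}$. Apply Eq. (B1) to each logarithm, using that $\sigma_m$ averages to $\sigma_{m-1}$. This gives

$$
\big(\mathbb E\|W_m-W_m'\|_2^2\big)^{1/2}\le2d^{-2}.\tag{C4}
$$

Fix $y$, and let $p_\alpha$ be the posterior probability of $\alpha=(u,x_{\le m})$. Regard matrices as vectors on the register and a reference, and take direct sums in the reference:

$$
|\xi\rangle=\bigoplus_\alpha\sqrt{p_\alpha}\,W_m',\qquad|\zeta\rangle=\bigoplus_\alpha\sqrt{p_\alpha}\,(1-x_m)\,u_m\sqrt{\sigma_m}.
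$$

The marginal of $|\xi\rangle$ on the register is

$$
\mathbb E[W_m'W_m'^\dagger\mid y]\preceq2\,\mathbb E\big[L_\ell(\sigma_m)^2\sigma_m+L_\ell(\sigma_{m-1})^2\sigma_{m-1}\mid y\big]\preceq4d^4\bar\sigma.
$$

The marginal of $|\zeta\rangle$ is $\mathbb E[(1-x_m)u_m\psi u_m\mid y]$. By the independence noted above, this is a full Pauli twirl on $B_1B_2$. It therefore has the form $d^{-2}I\otimes\omega_A$ with $\operatorname{tr}\omega_A\le1$.

Apply Lemma 2 with $K=4d^4$, average over $y$, and use Eq. (C4):

$$
|\Gamma_m|\le\frac2{d^2}+\frac{\sqrt2}{d}\Big(\sqrt{\mathbb E\|W_m\|_2^2}+\frac2{d^2}\Big)+\sqrt8\,d^2\sqrt{\mathbb E\,\eta(\bar\sigma)}.
$$

*Conclusion.* By Lemma 1 and Jensen's inequality, the time average of the last term is at most $\sqrt8\,d^2(\lambda d^8)^{1/4}\le\sqrt8\,d^{-2}$. By Lemma 3, the average of $|\Gamma_m|$ over $m$ and $t$ is then at most

$$
\frac{\sqrt{12\nu}}{d}+\frac6{d^2}\le\frac{5\sqrt\nu}{d},
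$$

where we used $\nu\ge1/s\ge32/d^2$. Equation (C3) now gives $\mathcal I(T)\le30\,\varepsilon sT\sqrt\nu/d$. Comparison with Eq. (C2) proves the theorem. ∎

*Proof of Result 1.* Let $d$ be the largest power of two with $17d^2\le M$, and take $s=d^2/32$. Then $d\ge8$, $d^2>M/68$, and $s+(4d-3)^2\le M$. Also $2k+1\le\log_2M\le n$, so we can pad the probe with idle qubits. Finally, $M^{-12}\le d^{-24}/3$. Theorem 1 applies with $\nu\le\min\{q,M\}\ln(es)/s$. ∎

**Remark (The noise causes the tradeoff).** The proof uses only that the learner finds the support of $H$. Without noise, this takes time $\widetilde O(\sqrt s/\varepsilon)$ and $2n$ qubits when the $u_j$ are distinct. Let $\Phi$ project onto $n$ Bell pairs, and put $V=2\Phi-I$. Since $X_fHX_f=-H$, fast control generates $(H-VHV)/2=H\Phi+\Phi H$, a continuous form of amplitude amplification. Evolve the Bell pairs for time $1/(\lambda\sqrt s)$ and measure in the Bell basis. Each of the $|x|$ present terms appears with probability $\sin^2\!\big(\sqrt{|x|/s}\big)/|x|\ge1/(2s)$, so $\widetilde O(s)$ repetitions find them all.

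## Appendix D: Matching Algorithms

### 1. Attaining the tradeoff

**Theorem 2.** For $q\ge n+3$ and $\varepsilon\in(0,1)$, a $q$-qubit protocol solves HDD learning on $\mathcal C_{d,s}$ in time $\widetilde O\big((d/\varepsilon)\sqrt{s/\min\{q,s\}}\big)$.

Theorems 1 and 2 together prove Result 2.

*Proof.* Let $N_g\le d^2$ be the power of two in $[32s,64s)$. Let $N_b$ be the largest power of two not exceeding $\min\{N_g,q-n-2\}$. For a $d\times d$ matrix $Y$, write $|Y\rangle\!\rangle=(Y\otimes I)|\Phi\rangle$, where $|\Phi\rangle$ consists of $k$ Bell pairs shared between $B_1$ and $B_2$.

*The sketch.* Draw a uniform $k$-qubit Clifford $C$ and an independent uniform sign $\chi_E$ for each $k$-qubit Pauli $E$. Partition these Paulis uniformly at random into $N_g$ groups $\mathcal G_j$ of equal size. Define

$$
z_j=\sum_{E\in\mathcal G_j}\chi_E\,\langle\!\langle EC|G|C\rangle\!\rangle,\qquad|z_j|\le s.
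$$

We have $(P\otimes Q)|C\rangle\!\rangle=\omega|EC\rangle\!\rangle$, where $\omega E=PCQ^{\mathsf T}C^\dagger$ and $\omega$ is a known phase. Two distinct pairs $(P,Q)$ give the same $E$ with probability at most $1/(d^2-1)$.

Fix $(P,Q)$, and suppose its label $E$ lies in $\mathcal G_j$. Then $g_{PQ}=\bar\omega\chi_Ez_j$ unless another term of $G$ lands in $\mathcal G_j$. This happens with probability at most $s/(d^2-1)+s/N_g<1/15$.

*The code.* We measure $N_b$ of the numbers $z_j$ at a time, say the first $N_b$. For $\theta\in\{1,i\}$ and $w\in\{\pm1\}^{N_b}$, put

$$
A_w=\theta\kappa\sum_{j\le N_b}w_j\sum_{E\in\mathcal G_j}\chi_EE,\qquad\kappa=\frac1{\Lambda d}\sqrt{\frac{N_g}{N_b}},
$$

with $\Lambda$ chosen below. If $\|A_w\|>1$, call $w$ bad and replace $A_w$ by zero. By Fact 3, the expected fraction of bad strings is at most $2de^{-\Lambda^2/2}$. Define

$$
|\phi_\pm\rangle=|(I\pm A_w)C\rangle\!\rangle,\qquad|\phi_0\rangle=|(I-A_w^\dagger A_w)^{1/2}C\rangle\!\rangle,
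$$

$$
\rho_w=\frac14\sum_\pm\big(|\phi_\pm\rangle\langle\phi_\pm|+|\phi_0\rangle\langle\phi_0|\big)\otimes\frac{I\pm Z_f}2.
$$

The two marginals of $|Y\rangle\!\rangle$ are $YY^\dagger/d$ and $(Y^\dagger Y)^{\mathsf T}/d$. Since $A_w$ is normal, $\rho_w$ is a state that is maximally mixed on each block. Its rank is at most four, so two ancillas suffice for a purification $|\rho_w\rangle$.

Encode $|w\rangle\mapsto|w\rangle|\rho_w\rangle$, using $N_b+n+2\le q$ qubits. A product of two distinct elements of $\mathcal S_D\cup\{I\}$ either flips the flag or is a nonidentity Pauli on one block. In both cases its expectation in $\rho_w$ vanishes, so Fact 2 applies. The logical Hamiltonian is diagonal in $w$, and on every good string it equals

$$
\operatorname{tr}\big[\rho_w(G\otimes Z_f)\big]=\operatorname{Re}\langle\!\langle A_wC|G|C\rangle\!\rangle=\kappa\sum_{j\le N_b}w_j\operatorname{Re}(\bar\theta z_j).
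$$

*Estimation.* Apart from bad strings, the logical qubits evolve independently, with frequencies $\kappa\operatorname{Re}(\bar\theta z_j)$. Apply Fact 1 to all of them in parallel, for both values of $\theta$, with $\Omega=\kappa s$, $\epsilon=\kappa\varepsilon/2$, and $\delta=0.01$. This takes $N_{\rm exp}=\operatorname{polylog}(s/\varepsilon)$ experiments per batch.

Each experiment starts in the uniform superposition over $w$. Bad strings therefore change the outcome distribution of a batch by at most $2N_{\rm exp}\sqrt{2d}\,e^{-\Lambda^2/4}$ on average. A choice $\Lambda^2=O(\log(dN_{\rm exp}))$ makes this at most $0.01$.

Each fixed $g_{PQ}$ is now estimated within $\varepsilon$ with probability above $0.85$. The median over $O(\log d)$ independent sketches is accurate for all $d^4$ pairs with probability at least $2/3$. The total time is

$$
\widetilde O\Big(\frac{N_g}{N_b}\cdot\frac1{\kappa\varepsilon}\Big)=\widetilde O\Big(\frac d\varepsilon\sqrt{\frac{N_g}{N_b}}\Big).
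$$

The claim follows from $q-n-2\ge q/(n+3)$ and $n=O(\log d)$. ∎

### 2. Linear time for arbitrary sparse Lindbladians

*Proof of Result 3.* Every experiment starts from $n$ Bell pairs $|\Phi\rangle$ shared between the probe and the ancillas. Let $t_*=O(1/\varepsilon)$ bound the duration of every experiment below, and put $\gamma=10^{-3}/(Mt_*)$.

*Strong jumps.* A Bell measurement after time $\tau$ returns $P\ne I$ with probability $a_{PP}\tau$, up to a total error $O(M^2\tau^2)$. Repeat this for total time $\gamma^{-1}\ln(100M)=\widetilde O(M/\varepsilon)$. For sufficiently small $\tau$, the observed set $\mathcal V$ satisfies $\{P:a_{PP}\ge\gamma\}\subseteq\mathcal V\subseteq\mathcal S_D$ with probability at least $0.98$. Condition on this event.

*Isolating codes.* Draw $m$ uniform Paulis $R_l$, where $100M\le2^m<200M$. The checks $R_l\otimes R_l^*$ commute and stabilize $|\Phi\rangle$. Measure them frequently. After a nonzero syndrome, apply a probe Pauli with that syndrome, chosen from $\mathcal V$ when possible.

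Fix a nonidentity $P\notin\mathcal F$. It has zero syndrome with probability $2^{-m}$. Given this, each other nonidentity Pauli has zero syndrome with probability $2^{-m}$. Since $|\mathcal S_H\cup\mathcal F|\le M$, all other elements of $\mathcal S_H\cup\mathcal F$ have nonzero syndromes with conditional probability at least $0.99$.

For such a code, the syndrome measurement removes every other Hamiltonian term and all off-diagonal dissipator terms. The recovery corrects every jump in $\mathcal V$. By Fact 2, the logical generator is $-ih_P[P,\,\cdot\,]$ plus Pauli noise of total rate at most $M\gamma$. This noise changes an experiment's outcome distribution by at most $M\gamma t_*=10^{-3}$.

*Candidates.* Draw a code, evolve for a uniform time $t\in[0,1/\varepsilon]$, and measure in the Bell basis. If $|h_P|>\varepsilon$, then $\mathbb E\sin^2(h_Pt)\ge1/4$, so the outcome is $P$ with probability at least $1/(1000M)$. With probability $0.99$, a list of $O(M\log M)$ independent outcomes contains every such $P\notin\mathcal F$.

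*Coefficients.* For each candidate $P$, apply Fact 1 with accuracy $\varepsilon$. In each experiment, draw fresh checks uniformly from the Paulis commuting with $P$. Choose a Pauli $R$ anticommuting with $P$; the operators $P\otimes I$ and $R\otimes R^*$ then serve as the logical $Z$ and $X$. If $P\notin\mathcal F$, every experiment is within $0.02$ of ideal.

Take $\delta=1/\operatorname{poly}(M)$ so that all candidates outside $\mathcal F$ are estimated correctly with probability $0.99$, and report zero for all non-candidates. The algorithm succeeds with probability above $2/3$, and each stage takes time $\widetilde O(M/\varepsilon)$. ∎
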